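# Generic nonergodicity of adaptive Metropolis-within-Gibbs samplers, and a threshold at acceptance rate one third

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for adaptive Metropolis-within-Gibbs samplers restrict the target density. We show that some restriction is unavoidable for every sufficiently responsive tuning rule. Consider a random scan, random walk sampler in dimension $d\ge2$, with a compact family of positive continuous proposal densities and uniformly diminishing adaptation. Suppose that, from any time $n$, its rule can learn two different tunings on two test targets in $o(n)$ steps. We prove that for a Baire generic smooth positive target with finite moments, the sampler is not ergodic and almost surely violates the law of large numbers. This covers tuning to acceptance rate $0.44$ with bounded scales and step sizes $n^{-\kappa}$, $0<\kappa<1$. For Gaussian proposals with unbounded scale and the same step sizes we find a phase transition. On the log-Cauchy density restricted to $(0,1)$, Robbins–Monro tuning satisfies the weak law of large numbers if the desired acceptance rate is below $1/3$, and violates it if that rate is above $1/3$. The failure extends to a Poisson mixed model with a log-Cauchy prior.

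## 1. Introduction

Markov chain Monte Carlo (MCMC) estimates an integral $\pi(f)$ by averaging $f$ along a simulated trajectory. For a density $\pi$ on $\mathbb R^d$, one of the simplest methods is the random walk Metropolis-within-Gibbs sampler, which perturbs one coordinate at a time. If $\pi$ and the proposal densities are positive, it converges from almost every starting point, whatever the shape of $\pi$.

Its efficiency depends on the proposal scales and the coordinate selection probabilities, so these are often tuned during the run. A popular rule moves each scale towards acceptance rate $0.44$, a value suggested by optimal scaling theory [15, 17]. Other rules use estimated variances [3, 9].

Tuning destroys the Markov property. Ergodicity is usually recovered from the diminishing adaptation and containment conditions of [16]; see also [2, 4, 6, 12]. Łatuszyński, Roberts and Rosenthal [11] verified these conditions for adaptive Metropolis-within-Gibbs samplers, assuming uniform ergodicity or regular tails. Vihola [19] removed the bounds on the scale of an adaptive Metropolis algorithm, for regular targets with compact support or super-exponential tails. Craiu et al. [5] instead switch adaptation off outside a bounded set.

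Diminishing adaptation alone is not sufficient, as shown in [2] and by the stairway example of [11]. The rules in those examples were designed to fail. This leaves the question that matters to a user: for a *sensible* rule, are the assumptions on $\pi$ more than a technicality? There are informal warnings that acceptance rate tuning can be misled by a mode [14, Note 7.8.4]. On the other hand, [19] records a common belief that such algorithms are inherently stable.

Our main result, Theorem 4.3, answers this question for a whole class of rules. We take $d\ge2$, a compact family of positive continuous proposal densities, and uniformly diminishing adaptation. If the rule can forget its past and learn two different tunings in $o(n)$ steps, then it fails on a dense $G_\delta$ set of smooth targets. Bounding the scales, using heavy-tailed proposals and mixing in a fixed proposal do not prevent this.

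The proof borrows the stairway shape from [11], but the bias now comes from the geometry of the target, and the rule is given in advance. The mechanism is related to Landauer's observation [10] that state-dependent kinetics change the occupation of metastable states. The use of category to establish inconsistency follows Freedman [7].

Our second result concerns explicit targets. For a heuristic, take a density close to $1/x$ over many orders of magnitude. Let the proposal scale be $\sigma$ and the adaptation step be $\delta$.

- At $x\ll\sigma$ nearly all proposals are rejected, and moving takes about $\sigma/x$ steps.
- At $x\gg\sigma$ nearly all are accepted, and moving appreciably takes about $(x/\sigma)^2$ steps.

The scale reacts in $1/\delta$ steps, so $\log x$ should spread evenly over the range $\delta\sigma<x<\delta^{-1/2}\sigma$. One third of this range lies above $\sigma$. A rule demanding an acceptance rate above $1/3$ may therefore shrink $\sigma$ forever. Theorem 5.1 proves that $1/3$ is the exact threshold for a truncated log-Cauchy target, with Gaussian proposals, unbounded scale and step sizes $n^{-\kappa}$, $0<\kappa<1$. On that target, tuning to $0.234$ gives consistent estimates and tuning to $0.44$ does not.

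Section 2 defines the algorithms. Section 3 gives a Bayesian counter-example. Section 4 treats compact parameter sets and proves generic nonergodicity. Section 5 proves the phase transition, and Section 6 deduces the counter-example from it.

## 2. Preliminaries

Let $\Gamma$ be a set of tuning parameters. Each $\gamma\in\Gamma$ specifies selection probabilities $\alpha_i(\gamma)$ and even proposal densities $q_{i,\gamma}$. Write
$$k_\gamma(i,t)=\alpha_i(\gamma)\,q_{i,\gamma}(t),$$
a probability density on $\{1,\dots,d\}\times\mathbb R$. Let $e_1,\dots,e_d$ be the coordinate vectors, and fix $\gamma_0$.

**Algorithm 2.1** (`AdapMwG`).

1. Draw $(I_n,Z_n)$ from $k_{\gamma_{n-1}}$.
2. With probability $\min\{1,\pi(X_{n-1}+Z_ne_{I_n})/\pi(X_{n-1})\}$ put $A_n=1$, and otherwise put $A_n=0$. Set $X_n=X_{n-1}+A_nZ_ne_{I_n}$.
3. Set $\gamma_n=R_n(H_n)$, where $H_n=(X_0,(I_j,Z_j,A_j)_{j\le n})$ is the history.

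The measurable maps $R_n$ form the *rule*. They do not depend on $\pi$. As in [11], the algorithm is *ergodic* if the law $\pi_n$ of $X_n$ tends to $\pi$ in total variation for $\pi$-almost every starting point.

The standard example uses a batch length $b\ge1$, a nondecreasing function $\psi$ on $[0,1]$ with $\psi(0)<0<\psi(1)$, and nonincreasing step sizes such that
$$n^{\kappa}\delta_n\to c\in(0,\infty)\quad\text{for some }\kappa\in(0,1).\tag{2.1}$$

**Algorithm 2.2** (`AccTune`). Fix positive selection probabilities. Coordinate $i$ has a log-scale $s_i$ and proposal density $q_{s_i}$. Its proposals are grouped into consecutive batches of $b$. When a batch ends at iteration $n$ with a proportion $r$ accepted, replace $s_i$ by $s_i+\delta_n\psi(r)$.

In the *bounded* version, $s_i$ is then projected onto an interval $[s_-,s_+]$. In the *unbounded* version there is no projection and $q_s=N(0,e^{2s})$.

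The Robbins–Monro rule is $\psi(r)=r-a^*$, where $a^*$ is the desired acceptance rate; cf. [1]. The rule of [17] has $b=50$, $\psi(r)=\operatorname{sign}(r-0.44)$ and $\kappa=1/2$. Define
$$v=\tfrac23\psi(0)+\tfrac13\psi(1).\tag{2.2}$$
For these two rules, $v=1/3-a^*$ and $v=-1/3$, respectively.

Positive constants $c,C$ may change from line to line.

## 3. A counter-example

Let $p$ be the log-Cauchy density,
$$p(x)\propto\frac{g(\log x)}{x}\quad(x>0),\qquad g(t)=\frac1{1+t^2}.$$
It belongs to the log-$t$ family of scale priors proposed in [18]. In [11], adaptive Metropolis-within-Gibbs with bounded scales is proved ergodic for a Poisson mixed model. We give the random effects in that model an unknown scale.

**Example 3.1.** Let the observations be conditionally independent with
$$W_i\sim\operatorname{Pois}(e^{\theta+\tau z_i}),\qquad i=1,\dots,N.$$
A priori, $\theta,z_1,\dots,z_N$ are standard normal and $\tau\sim p$, all independently. The posterior of $(\tau,\theta,z)$ is proper, because the likelihood is at most one.

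**Proposition 3.2.** *Apply unbounded `AccTune` to all coordinates of $(\tau,\theta,z)$, using a random or a systematic scan, and suppose $v<0$. For any data and any starting values, $\tau_n\to0$ with positive probability. In particular the algorithm is not ergodic.*

Both versions of the $0.44$ rule can thus report that the random effects vanish, however overdispersed the data are. The proof is in Section 6.

## 4. Nonergodicity: the compact case

Call a history *confined* to a set if all its states lie in that set.

**Assumption 4.1.** $\Gamma$ is a compact metric space, and $k_\gamma(i,t)$ is positive and continuous in $(\gamma,t)$. For each compact subset of $\mathbb R^d$, $\operatorname{dist}(\gamma_{n+1},\gamma_n)\to0$ uniformly over histories confined to it.

By Scheffé's lemma, $\gamma\mapsto k_\gamma$ is uniformly continuous in $L^1$. Consider a target of bounded support. For fixed $M$, the $M$ steps following time $n$ can be coupled with those of the chain frozen at $\gamma_n$, with failure probability tending to zero uniformly. We refer to this coupling, taken from [16], as *freezing*.

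A *test density* is a probability density that vanishes outside a bounded open box and is continuous, bounded and bounded away from zero on the box. For a test density the frozen kernels satisfy a $d$-step Doeblin condition uniformly in $\gamma$: update each coordinate once.

**Definition 4.2.** The rule *settles at $\gamma^*$* on a test density $f$ if the following holds for every translate $f'$ of $f$ and every compact set. When a history $H_n$ confined to that set, with $f'(X_n)>0$, is continued using the target $f'$,
$$\frac1n\sum_{j=n}^{2n}\mathbb E[\operatorname{dist}(\gamma_j,\gamma^*)\mid H_n]\to0$$
uniformly over such histories. The rule is *responsive* if it settles at $\gamma^+$ and $\gamma^-$ on two test densities $f^+$ and $f^-$, with $k_{\gamma^+}\ne k_{\gamma^-}$.

Let $\mathcal P$ be the set of positive $C^\infty$ probability densities on $\mathbb R^d$ with all moments finite. It is complete in the metric
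$$\sum_{r\ge1}2^{-r}\min\Big\{1,\ \|\log\pi-\log\pi'\|_{C^r(|x|\le r)}+\int(1+|x|)^r|\pi-\pi'|\,dx\Big\}.$$

**Theorem 4.3.** *Let $d\ge2$, let Assumption 4.1 hold, and let the rule be responsive. Fix a distribution for $X_0$. Then there is a dense $G_\delta$ set of targets $\pi\in\mathcal P$ for each of which:*

*(a) almost surely, for every $r$,*
$$\liminf_{n\to\infty}\frac1n\sum_{j<n}\mathbf 1\{|X_j|\le r\}=0;$$

*(b) $\limsup_n\|\pi_n-\pi\|_{\rm TV}=1$ for almost every starting point, with respect to the law of $X_0$.*

**Remark 4.4.** If $X_0$ has a positive density, the adaptive sampler fails from Lebesgue almost every starting point. Every frozen sampler, by contrast, is ergodic for every $\pi\in\mathcal P$. Any condition on $\pi$ guaranteeing ergodicity of a rule covered by the theorem must therefore define a meagre subset of $\mathcal P$. Genericity here is topological, and says nothing about how often failure occurs in statistical models.

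Responsiveness is verified for standard rules in Section 4.3. We first construct the targets needed in the proof.

### 4.1. A stairway of boxes

The densities $k_{\gamma^\pm}$ are distinct, continuous and even, and have the same mass. Hence there are coordinates $i^\pm$, distances $D^\pm>0$ and $\lambda>1$ with
$$k_{\gamma^+}(i^+,D^+)>\lambda k_{\gamma^-}(i^+,D^+),\qquad k_{\gamma^-}(i^-,D^-)>\lambda k_{\gamma^+}(i^-,D^-).\tag{4.1}$$
Relabel so that $i^\pm\in\{1,2\}$. Fix $\zeta>0$ less than a quarter of each of $1$, $D^+$, $D^-$ and the sides of the two test boxes. Let $0<\eta<\zeta$.

Take $\pi^0\in\mathcal P$ and $B_0=(-R,R)^d$, with $R>1$. Give odd indices the sign $+$ and even indices the sign $-$, and write $\gamma^{(k)}$ for the corresponding $\gamma^\pm$. We construct a chain of open boxes
$$B_0,\ C_0,\ C_0',\ B_1,\ C_1,\ C_1',\ \dots,\ B_K,\tag{4.2}$$
all centred at zero in coordinates $3,\dots,d$.

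Given $B_k$, let $(i,D)=(i^\pm,D^\pm)$ according to the sign of $k$, and let $\{i,j\}=\{1,2\}$. Let $u_i,u_j$ be the upper endpoints of $B_k$ in these coordinates.

- $C_k$ is the cube of side $\eta$ centred at $x_i=u_i-\zeta$, $x_j=u_j+1$.
- $C_k'=C_k+De_i$.
- $B_{k+1}$ is the translate of the test box with the sign of $k+1$ whose lower endpoints are $x_i=u_i+D-2\zeta$ and $x_j=u_j+2$.

Consecutive boxes in (4.2) are joined by moves in directions $j,i,j$, respectively. Any two nonconsecutive boxes have disjoint projections on both of the first two coordinates, so no single move joins them. We call $C_k\cup C_k'$ a *gate*.

Define an unnormalized target $\pi^\varepsilon$ as follows. It equals $\pi^0$ on $B_0$, whose mass we denote by $w_0$. For $k\ge1$, on $B_k$ it equals the translated test density multiplied by
$$w_k=w\lambda^{-k/2},$$
where $w>0$. It equals $\varepsilon$ on the gates and zero elsewhere. We take $\varepsilon$ below the infimum of $\pi^\varepsilon$ on $\bigcup_k B_k$.

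A *forward crossing* of gate $k$ begins when the process leaves $B_k$ and then reaches $B_{k+1}$ before returning. Backward crossings are defined symmetrically. For the chain frozen at $\gamma$ and located at $x\in B_k$, write $\varepsilon F_{k,\gamma}(x)$ for the probability that a forward crossing begins at the next step. Put
$$G_k(\gamma)=\int_{B_k}F_{k,\gamma}\,\pi^\varepsilon\,dx.$$
Define $G_k'(\gamma)$ in the same way for backward crossings from $B_{k+1}$.

**Lemma 4.5.** *$F_{k,\gamma}(x)$ does not depend on $\varepsilon$, is bounded, and is continuous in $\gamma$ uniformly in $x$. For fixed sufficiently small $\eta$, there are constants independent of $k$, $K$ and $w$ such that*
$$c\le G_k,G_k'\le C,\qquad G_k(\gamma^{(k)})\ge\lambda G_k'(\gamma^{(k+1)}).$$

*Proof.* For $y\in C_k$, let $e(y)$ be the probability of proposing a point of $B_k$. Let $h(y)$ be the probability of reaching $B_{k+1}$ before $B_k$. Every proposal from a gate into the support is accepted, so $e$ and $h$ do not depend on $\varepsilon$. Also $e\ge c$ uniformly in $\eta,k,\gamma$, and the same bound holds for jumps from $C_k'$ to $B_{k+1}$.

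Time spent in a gate therefore has a uniformly geometric tail. It follows that $h$ is continuous in $\gamma$ uniformly in $y$. The first assertions now follow from
$$F_{k,\gamma}(x)=\frac1{\pi^\varepsilon(x)}\int k_\gamma(j,t)\,h(x+te_j)\,\mathbf 1\{x+te_j\in C_k\}\,dt.$$
Since $k_\gamma$ is even, this formula also gives $G_k(\gamma)=\int_{C_k}e\,h$.

Let $\eta\to0$. From $y\in C_k$, a jump to $C_k'$ has probability $\eta(k_\gamma(i,D)+o(1))$, and a move within $C_k$ has probability $O(\eta)$. From $C_k'$, the next accepted move enters $B_{k+1}$ with probability $1-O(\eta)$. First-step analysis gives
$$(e(y)+O(\eta))\,h(y)=\eta(k_\gamma(i,D)+o(1))+O(\eta)\sup_{C_k}h.$$
Thus $\sup_{C_k} h=O(\eta)$, and uniformly
$$G_k(\gamma)=\eta^{d+1}(k_\gamma(i,D)+o(1)).$$
The same formula holds for $G_k'$. Now apply (4.1). ∎

Fix such an $\eta$, and fix $R,w,K$ and $T>0$. Run the adaptive algorithm on $\pi^\varepsilon$ from any distribution on $B_0$. Put
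$$n=\lfloor T/\varepsilon\rfloor,\qquad t_k=\frac1n\sum_{m<n}\mathbb P(X_m\in B_k).$$

**Lemma 4.6.** *For a constant $C$ independent of $w,K,T$,*
$$\limsup_{\varepsilon\to0}t_0\le C\big(w^{-1}\lambda^{-K/2}+T^{-1}\big).$$

*Proof.* All histories are confined to a compact set independent of $\varepsilon$. At each step a gate is entered with probability $O(\varepsilon)$ and left with probability at least $c$. Hence the probability of being in a gate at any given time is $O(\varepsilon)$.

Use freezing and the geometric tail of the time in a gate. Given $H_m$, a forward crossing of gate $k$ begins at the next step with probability
$$\varepsilon\,\mathbf 1\{X_m\in B_k\}\,\big(F_{k,\gamma_m}(X_m)+o(1)\big),\qquad m\to\infty.$$
Now condition at time $m-M$. Outside an event of probability $O(M\varepsilon)$, the process stays in a single box $B_l$ during $[m-M,m]$. Apply freezing and the Doeblin condition in that box, and let $\varepsilon\to0$ and then $M\to\infty$. The expected number of forward crossings begun by time $n$ is thus
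$$\frac{T}{w_k}\,\frac1n\sum_{m<n}\mathbb E\big[\mathbf 1\{X_m\in B_k\}G_k(\gamma_m)\big]+o(1).\tag{4.3}$$
The analogous formula holds for backward crossings.

Next we claim that for $k\ge1$,
$$\sum_{m<n}\mathbb E\big[\mathbf 1\{X_m\in B_k\}\operatorname{dist}(\gamma_m,\gamma^{(k)})\big]=o(n).\tag{4.4}$$
Discard the times before $\sqrt n$. The expected number of remaining sojourns in $B_k$ is $O(1+n\varepsilon)=O(1)$. Each starts at a stopping time $\sigma\ge\sqrt n$. Until it ends, it can be coupled exactly with the continuation of $H_\sigma$ under the test density on $B_k$. Apply Definition 4.2 to that continuation at times $\sigma,2\sigma,4\sigma,\dots$. Each sojourn contributes $o(n)$ in conditional expectation, which proves (4.4).

Forward and backward crossings of a gate alternate, so their numbers differ by at most one. By (4.3), (4.4) and Lemma 4.5,
$$\frac{t_k}{w_k}\le\frac1\lambda\frac{t_{k+1}}{w_{k+1}}+\frac CT+o(1)\qquad(1\le k<K).$$
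For gate zero, the bounds $c\le G_0,G_0'\le C$ give
$$t_0\le \frac{t_0}{w_0}\le C\frac{t_1}{w_1}+\frac CT+o(1).$$
Iterate, and use $t_K\le1$ and $w_K=w\lambda^{-K/2}$. ∎

### 4.2. Proof of Theorem 4.3

Given $X_0$, the density of a finite history is a product of proposal densities, acceptance probabilities and rejection probabilities. Suppose that a sequence of targets converges pointwise, and that the limit is positive at $X_0$. The densities of the histories then converge at every history that has positive density under the limit. By Scheffé's lemma, the laws of $H_n$ converge in total variation.

It follows that the sets
$$\mathcal U_r=\Big\{\pi\in\mathcal P:\ \frac1n\sum_{j<n}\mathbb P(|X_j|\le r)<2^{-r}\text{ for some }n\ge r\Big\}$$
are open. We show that each is dense.

Fix $\pi^0$ and a neighbourhood of it. Choose $R>r$ large enough that $\mathbb P(X_0\notin B_0)<2^{-r-1}$. For any $w>0$, Lemma 4.6 lets us choose $K$, then $T$, then an arbitrarily small $\varepsilon$, such that $t_0<2^{-r-1}$ conditionally on $X_0\in B_0$.

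Approximate $\pi^\varepsilon$ pointwise by $\pi^0\chi_l+f_l$, where:

- $\chi_l$ is smooth, takes values in $(0,1]$, equals one on $[-R+1,R-1]^d$, and tends to $\mathbf 1_{B_0}$;
- $f_l\ge0$ is smooth, has compact support in the other boxes, and increases to $\pi^\varepsilon$ there.

After normalization these densities lie in $\mathcal P$. By the first paragraph they lie in $\mathcal U_r$ for large $l$.

They also lie in the given neighbourhood if $R$ was chosen large, and then $w$ and $\varepsilon$ small. Indeed, they are proportional to $\pi^0$ on $[-R+1,R-1]^d$. The boxes $B_k$, $k\ge1$, add at most
$$Cw\sum_{k\ge1}\lambda^{-k/2}(R+k)^m$$
to the $m$th moment, uniformly in $K$. The gates add $O(\varepsilon)$.

By Baire's theorem, $\bigcap_r\mathcal U_r$ is a dense $G_\delta$. For a target in this set, let $n_r$ witness membership of $\mathcal U_r$. The variables $n_r^{-1}\sum_{j<n_r}\mathbf 1\{|X_j|\le r\}$ have summable expectations, so they tend to zero almost surely. This proves (a).

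Their conditional expectations given $X_0$ also tend to zero almost surely. Hence $\liminf_n\pi_n(|x|\le r)=0$ for every $r$ and almost every starting point. This proves (b). ∎

### 4.3. Responsive rules

**Proposition 4.7.** *Assume (2.1). The following rules satisfy Assumption 4.1 and are responsive.*

*(a) Bounded `AccTune`, provided $q_s(t)$ is positive and jointly continuous, $q_{s_-}\ne q_{s_+}$, and $\mathbb E\,\psi(\operatorname{Bin}(b,1/2)/b)>0$.*

*(b) The covariance rule $\gamma_n=\Phi(M_n-m_nm_n^{\mathsf T})$, where $\delta_n\le1$, $m_0=0$, $M_0=I$ and*
$$(m_n,M_n)=(1-\delta_n)(m_{n-1},M_{n-1})+\delta_n(X_n,X_nX_n^{\mathsf T}).$$
*Here $\Gamma$ and $k_\gamma$ are as in the first sentence of Assumption 4.1, $\Phi$ is continuous on the positive semidefinite matrices, and $k_{\Phi(\Sigma)}$ is not the same for all positive definite diagonal $\Sigma$.*

*Proof.* In both cases diminishing adaptation follows from $\delta_n\to0$. In (b) we also use uniform continuity of $\Phi$ on compact sets.

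(a) For the uniform density on a small enough cube, all acceptance probabilities are close to zero. So the conditional mean of $\psi(r)$ in each batch is at most $-c$. On a large enough cube, all acceptance probabilities are at least $1/2-\epsilon$, for any prescribed $\epsilon$. Binomial comparison then makes that mean at least $c$.

In either case, let $d_m$ be the distance of $s_i$ from the relevant endpoint $s_\mp$ after its $m$th batch. Let $\delta_{(m)}$ be the step size of that batch. Conditionally on the scan, batches begun after time $n$ satisfy
$$\mathbb Ed_m^2\le\mathbb Ed_{m-1}^2-c\delta_{(m)}\mathbb Ed_{m-1}+C\delta_{(m)}^2.$$
Divide by $\delta_{(m)}$ and sum by parts over the batches in $[n,2n]$. This gives
$$\sum_m\mathbb Ed_{m-1}\le C/\delta_{2n}+Cn\delta_n=o(n).$$
Batch durations have bounded second moments and $d_m$ is bounded. By Cauchy–Schwarz, the sum over iterations is also $o(n)$. So the rule settles at $(s_-,\dots,s_-)$ on the small cube and at $(s_+,\dots,s_+)$ on the large one.

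(b) Each positive definite diagonal $\Sigma$ is the covariance of the uniform law on a box, and of all its translates. Continue a history using such a target. In $(m_j,M_j)$, for $n<j\le2n$, the times up to $n$ have total weight at most $e^{-(j-n)\delta_{2n}}$. Each later time has weight at most $\delta_n$.

By freezing and the Doeblin condition, the law of $X_{j+M}$ given $H_j$ is uniformly close to the target when $M$, and then $n$, is large. Expanding the square shows that $(m_j,M_j)$ tends in $L^2$ to the target moments, uniformly for $(1+\epsilon)n\le j\le2n$. Hence the rule settles at $\Phi(\Sigma)$. ∎

**Remark 4.8.** Part (a) includes the rule of [17] and every Robbins–Monro rule with $0<a^*<1/2$. It allows Gaussian or Student proposals, possibly mixed with a fixed continuous proposal density. Part (b) includes rules that adapt only the selection probabilities. It also includes scales proportional to estimated conditional standard deviations, provided these are regularized and clipped. Equally weighted averages, $\delta_n=1/n$, are not covered.

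## 5. The unbounded case: a threshold at one third

Let $d=1$, and let $p_1$ be the density $p$ conditioned on $(0,1)$. Write $s_n$ for the log-scale after iteration $n$, and put
$$\Delta_n=\sum_{m\le n/b}\delta_{mb}\asymp n^{1-\kappa}.$$

**Theorem 5.1.** *Apply unbounded `AccTune` to $p_1$, from any starting values, and define $v$ by (2.2).*

*(a) If $v<0$, then with positive probability $\limsup_n\Delta_n^{-1}\log X_n\le v$. In particular, ergodicity and the weak law of large numbers both fail.*

*(b) If $v>0$, then $n^{-1}\sum_{j<n}f(X_j)\to p_1(f)$ in probability for every bounded measurable $f$.*

We make no claim for $v=0$, or about total variation convergence in (b). The proof studies the occupation measure of $Y_n=X_ne^{-s_n}$ and needs several lemmas.

### 5.1. Notation and first estimates

Let $\xi$ be standard normal with density $\varphi$, and put $\varphi_0=\varphi(0)$. In the variable $y$, a proposal is $y'=y+\xi$. Denote its acceptance probability by $a_s(y,y')$, and put
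$$\bar a_s(y)=\mathbb E\,a_s(y,y+\xi),\qquad \mathcal G_sf(y)=\mathbb E\big[(f(y+\xi)-f(y))\,a_s(y,y+\xi)\big].$$
Since $|(\log g)'|\le1$, the density $p$ is nonincreasing. So $a_s=1$ for $0<y'\le y$. Let $\mathcal G$ be the limiting generator as $s\to-\infty$. Its acceptance probability is $\min(1,y/y')\mathbf 1\{y'>0\}$.

**Lemma 5.2.** *For either target $p$ or $p_1$, and $s\le-8$,*
$$y/y'\le a_s(y,y')\le(y/y')^{1-4/|s|}\qquad(y<y'\le e^{|s|/2}).\tag{5.1}$$
*The lower bound holds for all $y<y'<e^{|s|}$. If $y=e^{-u}\le1$, then*
$$\frac{\bar a_s(y)}{\varphi_0y}\ge u+\frac{u^2}{|s|}-C\Big(1+\frac{u^2}{s^2}\Big),\tag{5.2}$$
$$\frac{\bar a_s(y)}{\varphi_0y}\le u+C\Big(1+\frac{u^2}{|s|}\Big)\qquad\text{if }u\le|s|.\tag{5.3}$$
*Finally, $\bar a_s(y)\le C\bar a_s(y_1)$ for $y\le y_1\le1$.*

*Proof.* For $t<0$ we have $0\le(\log g)'(t)\le2/|t|$, which gives (5.1).

For (5.2), integrate over $y'=e^{-t}$, $0\le t\le u$:
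$$\frac{\bar a_s(y)}{\varphi_0y}\ge\int_0^u\rho(t)(1-e^{-2t})\,dt,\qquad \rho(t)=\frac{1+(|s|+u)^2}{1+(|s|+t)^2}.$$
We have
$$\rho(t)-1\ge(1-s^{-2})\Big(\frac{(|s|+u)^2}{(|s|+t)^2}-1\Big),$$
and the last bracket integrates to $u^2/|s|$. Also $\rho\le(1+u/|s|)^2$. This proves (5.2).

For (5.3), the upper bound in (5.1) is at most $(y/y')(1+C|s|^{-1}\log(y'/y))$ when $u\le|s|$. Integrate this against $\varphi(y'-y)$. Proposals below $y$ or above $e^{|s|/2}$ contribute $O(y)$.

The final claim follows from $a_s(y,y')\le a_s(y_1,y')$ and $\varphi(y'-y)\le C\varphi(y'-y_1)$ for $y'>0$. ∎

Fix $\vartheta\in(\kappa,1)$. A *block* starts at a multiple $n$ of $b$ and has length $T=b\lceil n^\vartheta\rceil$. Put $\delta=\delta_n$ and $L=\log(1/\delta)$. All step sizes in the block are $(1+o(1))\delta$. Define
$$\nu=\frac1T\sum_{k=n}^{n+T-1}\mathbb P\big((s_k,Y_k)\in\cdot\mid H_n\big).$$
Split each increment of $F(s_k,Y_k)$ into its Metropolis part and its adaptation part. Telescoping gives
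$$|\nu(\mathcal G_sF)|\le\frac{2\|F\|_\infty}{T}+C\delta\,\|\partial_sF-y\partial_yF\|_\infty.\tag{5.4}$$

**Lemma 5.3.** *(a) For either target, uniformly over blocks with $Y_n\ge n^{-2}$,*
$$\nu(y\le\delta/\sqrt L)=o(1).$$
*Also $\mathbb P(Y_k\ge k^{-2}\text{ for all }k\ge n)\to1$. This holds for a fixed start, and uniformly given $H_n$ when $Y_n\ge1/2$.*

*(b) For the target $p$, a batch begun at $y$ contains a rejection with probability at most $C/y$. If $\tilde Y$ is its final value before adaptation, then*
$$\mathbb E[\tilde Y^2;\ \text{a rejection occurs}]\le C(1+y).\tag{5.5}$$
*For each $\eta>0$, uniformly over blocks with $Y_n\le n^2$,*
$$\nu\big(\log y\ge(1+\eta)L/2-1\big)=o(1).$$
*Uniformly given $H_n$ with $Y_n\le2$, we have $\mathbb P(Y_k\le k^2\text{ for all }k\ge n)\to1$.*

*Proof.* (a) A batch consisting of rejections multiplies $Y$ by at least $e^{c\delta}$. Suppose $Y_k\le r\le1$. If there has been no acceptance in the block, then $k-n\le CL/\delta=o(T)$. Otherwise the last accepted proposal, at some time $j$, lay in $(0,Cre^{-c\delta(k-j)})$. Proposal densities are bounded by $\varphi_0$, so summing over $j$ bounds this probability by $Cr/\delta$. Take $r=\delta/\sqrt L$.

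Similarly, $Y_k$ is at least a constant times the last accepted proposal, or the starting value if there is none. The probability that some proposal at a time $j\ge n$ lies in $(0,Cj^{-2})$ is $O(1/n)$. This gives the second claim.

(b) Since $|(\log p)'(x)|\le2/x$, a proposal is rejected with probability at most $C/y$. Gaussian tails extend this bound to a batch. Then (5.5) follows from $\tilde Y\le y+\sum|\xi_j|$.

All positive proposals below $y$ are accepted, so $\mathcal G_sy^2\le1+2y\varphi(y)\le C$. A batch without rejections ends with an adaptation that reduces $Y$. Using (5.5),
$$\mathbb E[Y_{k+b}^2\mid H_k]\le(1-c\delta_k)Y_k^2+C$$
at the start of each batch. Hence $\mathbb EY_k^2\le C/\delta$ after the first $CL/\delta$ steps of the block. If $Y_n\le2$, then also $\mathbb EY_k^2\le Ck$ for all $k\ge n$. Markov's inequality gives both remaining claims. ∎

### 5.2. The proportion of accepted batches

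Fix a smooth nondecreasing function $\beta$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $B(t)=\int_{-\infty}^t\beta$. We consider arbitrary sequences of blocks and histories, with $n\to\infty$, in two settings.

**Setting A.** The target is $p$, $n^{-2}\le Y_n\le n^2$, and $s_n\le-c\,n^{1-\kappa}$ for a fixed $c$. Put $\chi=1$ and $\Lambda=L$. Note that $|s|\ge c'n^{1-\kappa}$ throughout the block.

**Setting B.** The target is $p_1$ and $Y_n\ge n^{-2}$. For a given sequence $S_n\uparrow\infty$, put
$$\chi(s)=\beta(-s-S_n),\qquad \Lambda(s)=(1/L+1/|s|)^{-1}.$$

In both settings, $|s|$ and $\Lambda$ tend to infinity uniformly on the part of the support of $\nu$ where $\chi>0$. Define
$$\mu(f)=\nu\big(\chi\Lambda f(y)\big),\qquad h=\mu([1,e]),\qquad \omega(y)=\min(1,y)\,\varphi(y-1).$$

**Lemma 5.4.** *In both settings, $\mu(\omega)\le C(1+h)$. For each bounded piecewise continuous $f$ with compact support in $(0,\infty)$,*
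$$\mu(f)=h\int f(y)\frac{dy}y+o(1+h).$$

*Proof.* Let $f\ge0$ be smooth with compact support. By (5.4),
$$\nu\big(\chi\Lambda(I+\mathcal G_s)f\big)=\mu(f)+o(1).$$
Choose a nonzero $f$ supported in $[1,e]$. Then $(I+\mathcal G_s)f\ge c\,\omega$ by (5.1), which proves the first claim.

The measures $\mu/(1+h)$ are thus locally bounded. By the displayed identity and Fatou's lemma, every vague limit is subinvariant for the kernel $I+\mathcal G$.

This kernel is irreducible and reversible with respect to $dy/y$, and compact sets are small. For $V(y)=y+\log^+(1/y)$,
$$\mathcal GV(y)\le-c/y\quad(y\text{ large}),\qquad \mathcal GV(y)\le Cy-cy\log^2y\quad(y\text{ small}).$$
An irreducible chain is recurrent if it has a nonnegative function with small sublevel sets whose drift is nonpositive outside one of them [13, Theorem 8.4.3]. A recurrent chain has a unique $\sigma$-finite subinvariant measure up to a constant [13, Theorem 10.4.4]. Every limit is therefore a multiple of $dy/y$, and its mass on $[1,e]$ identifies the multiple. ∎

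Take a large constant $K$, and $\eta\in(0,1/2)$ with $\kappa(1+\eta)<\vartheta$. Set
$$\nu_-=\nu(\chi;\,y\le e^{-K}),\qquad \nu_+=\nu(\chi;\,y\ge e^{K+1}).$$
Write $\mathcal E$ for any term with $\limsup_n|\mathcal E|/(1+h)\le CK^{-1/2}$, where $C$ does not depend on $K$.

**Lemma 5.5.** *In Setting A, $\nu_-\ge h+\mathcal E$. In Setting B, $\nu_-\le h+\mathcal E$.*

*Proof.* Put $u=\log(1/y)$ and $\ell=L+\frac12\log L$. Define
$$Q(u)=\beta(u-K+1)\,(u^{-2}\pm u^{-5/2})\quad(u\le\ell),\qquad Q(u)=Q(\ell)e^{\ell-u}\quad(u>\ell),$$
with $Q=0$ for $u\le K-1$. Use the minus sign in Setting A and the plus sign in Setting B.

The function $f(y)=Q(u)/y$ is nonincreasing in $y$. Both $f$ and $|yf'|$ are $O(e^\ell/\ell^2)$. Since $\delta Le^\ell/\ell^2\to0$, (5.4) yields
$$\nu(\chi\Lambda\,\mathcal G_sf)=o(1).\tag{5.6}$$

Write
$$\mathcal G_sf(y)=\int_0^yf(y')\varphi(y-y')\,dy'+J(y)-\bar a_s(y)f(y),$$
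where $J$ is the contribution of accepted proposals above $y$. We have $J=0$ for $u\le K-1$. For larger $u$, (5.1) gives
$$0\le J\le C\int_{-\infty}^uQ(t)e^{-(u-t)/2}dt\le Cu^{-2}.$$
Also $\int_0^yf=\int_u^\infty Q$, and $\int Q=K^{-1}+O(K^{-3/2})$ for large $n$. We consider three ranges.

*The range $u<K$.* These bounds and (5.3) give
$$\Big|\mathcal G_sf-\frac{\varphi_0}{K}\mathbf 1_{\{0\le u<K\}}\Big|\le\frac C{K^{3/2}}\mathbf 1_{\{0\le u<K\}}+\frac CK\mathbf 1_{\{K-1\le u<K\}}+\frac CK\omega.$$
By Lemma 5.4, this range contributes $\varphi_0h+\mathcal E$ to (5.6).

*The range $K\le u\le\ell$.* Here
$$\int_u^\infty Q=u^{-1}\pm\tfrac23u^{-3/2}-\ell^{-1}+O(\ell^{-3/2}).$$
In Setting A, for large $K$, (5.3) gives
$$\frac{\mathcal G_sf}{\varphi_0}\ge-\frac1\ell+\frac{u^{-3/2}}3-C\big(u^{-2}+|s|^{-1}+\ell^{-3/2}\big)\ge-\frac{1+o(1)}{\Lambda}.$$
In Setting B, (5.2) gives
$$\frac{\mathcal G_sf}{\varphi_0}\le-\frac1\ell-\frac1{|s|}-\frac{u^{-3/2}}3+C\big(u^{-2}+s^{-2}+\ell^{-3/2}\big)\le-\frac{1-o(1)}{\Lambda}.$$

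*The range $u>\ell$.* This has $\nu$-measure $o(1)$ by Lemma 5.3. Since $f$ is maximal there, $\mathcal G_sf\le0$. In Setting A, Lemma 5.2 also gives $\mathcal G_sf\ge-\bar a_sf\ge-C/L$.

Substituting the three estimates in (5.6) proves the lemma. ∎

**Lemma 5.6.** *In Setting A, $\nu_+\le(1+\eta)h/2+\mathcal E$. In Setting B, $\nu_+\ge(1-\eta)h/2+\mathcal E$.*

*Proof.* Now use the plus sign in Setting A and the minus sign in Setting B. Put $t=\log y$, $\ell=(1\pm\eta)\Lambda/2$, and
$$H(t)=\beta(t-K)(1\pm e^{-t/2})\frac{B(\ell-t)}{\ell},\qquad f(y)=\int_0^yzH(\log z)\,dz.$$
Then $f$ is nondecreasing, and $H,H',H''$ are uniformly bounded.

Let $y\ge1$, and extend $f$ by zero to negative arguments. Taylor's formula gives
$$\mathbb E[f(y+\xi)-f(y)]=\tfrac12(H+H')(t)+O(1/y).$$
Under $\mathcal G$, an increment $\xi>0$ is rejected with probability $\xi/(y+\xi)$. Rejections therefore remove $\frac12H(t)+O(1/y)$ from this expectation. Thus
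$$\mathcal Gf(y)=\tfrac12H'(t)+O(e^{-t}).\tag{5.7}$$
For $t<K-1$, Gaussian tails give $0\le\mathcal Gf\le Ce^{-K}\min(1,y)$. On $[K-1,K+1]$ we have $H'=\beta'(t-K)+O(e^{-K/2})+o(1)$. By Lemma 5.4,
$$\nu(\chi\Lambda\,\mathcal Gf;\ t<K+1)=h/2+\mathcal E.\tag{5.8}$$

For $t\ge K+1$,
$$H'(t)=-(1\pm e^{-t/2})\frac{\beta(\ell-t)}\ell\mp\frac{e^{-t/2}}2\frac{B(\ell-t)}\ell.$$
The last term absorbs the error in (5.7) when $t\le\ell/2$. When $t>\ell/2$, that error is $o(1/\ell)$. So on $t\ge K+1$,
$$\mathcal Gf\le-\frac{\mathbf 1\{t\le\ell-1\}-o(1)}{2\ell}\ \text{ in A},\qquad \mathcal Gf\ge-\frac{1+o(1)}{2\ell}\ \text{ in B}.\tag{5.9}$$

*Setting B.* The function $F=\chi\Lambda f$ and its derivatives $\partial_sF$, $y\partial_yF$ are $O(L\delta^{-(1-\eta)})$. Hence $\nu(\mathcal G_sF)=o(1)$ by (5.4).

Since $f$ is nondecreasing, the lower bound in (5.1) gives $\mathcal G_sf\ge\mathcal Gf-Ce^{-|s|}$. The error accounts for proposals above $e^{|s|}$ made from $y\le e^\ell\le e^{|s|/2}$. Therefore $\nu(\chi\Lambda\mathcal Gf)\le o(1)$. Combine this with (5.8) and (5.9).

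*Setting A.* By (5.1), for $y<y'\le e^{|s|/2}$,
$$0\le a_s(y,y')-y/y'\le C|s|^{-1}\min\{1,(y'-y)/y\}.$$
Hence $\mathcal G_sf=\mathcal Gf+O(1/|s|)$ uniformly.

Telescope $F=Lf$ as in (5.4). The boundary term is $O(L\delta^{-1-\eta}/T)=o(1)$. An adaptation can increase $F$ only after a batch containing a rejection. Since $yF'\le CL\min(y^2,e^{2\ell})$, Lemma 5.3(b) bounds the mean increase by $C\delta Le^\ell=o(1)$. Thus $\nu(L\mathcal Gf)\ge-o(1)$. Combine this with (5.8), (5.9) and $\nu(t>\ell-1)=o(1)$. ∎

Let $\Psi$ be the average, over the batches of a block, of $\mathbb E[\chi(s)\psi(r)\mid H_n]$. Here $s$ is the log-scale used in the batch and $r$ is its accepted proportion.

**Proposition 5.7.** *In Setting A, $\Psi\le v+o(1)$. In Setting B, $\Psi\ge v\,\nu(\chi)-o(1)$.*

*Proof.* Since $\nu_\pm\le1$, Lemmas 5.5 and 5.6 show that $h$ is bounded in both settings. Lemma 5.4 and $\Lambda\to\infty$ then give $\nu_-+\nu_+=\nu(\chi)+o(1)$. Consequently, up to an error $O(\eta+K^{-1/2})+o(1)$,
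$$\nu_-\ge\tfrac23\ \text{ in A},\qquad \nu_+\ge\tfrac13\nu(\chi)\ \text{ in B}.\tag{5.10}$$

*Setting A.* A batch enters $(0,e^{-K}]$ from outside with probability $O(e^{-K})$. By Lemma 5.2, a batch begun in that interval contains an acceptance with probability $O(Ke^{-K})$. Letting $n\to\infty$, then $K\to\infty$ and $\eta\to0$, we see that the mean proportion of batches with $r=0$ is at least $2/3-o(1)$. This gives the bound on $\Psi$.

*Setting B.* We first bound the frequency of proposals beyond $x=1$. Put $z=(1-x)e^{-s}$. Choose a smooth function $\phi$ with $0\le\phi'\le1$ and $|\phi''|\le1/M$, equal to $z$ for $z\le M$ and constant for $z\ge3M$.

If every proposal were accepted, the mean increment of $\phi(z)$ would be at least $-1/M$. Rejecting proposals that increase $x$ only raises this mean. Those beyond $x=1$ raise it by $\varphi(z)$ when $z\le M$. Proposals below zero have effect $o(1)$ on the support of $\chi$. Therefore
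$$\mathcal G_s[\phi(z)]\ge\varphi(z)\mathbf 1\{z\le M\}-1/M-o(1).$$
Apply (5.4) to $\chi\phi(z)$ and let $M\to\infty$. Since $\mathbb P(\xi>z)\le2\varphi(z)$, the $\chi$-weighted frequency of proposals beyond one is $o(1)$.

Outside an event of probability $O(e^{-K})$, a batch that visits $y\ge e^{K+1}$ stays above $e^K$. There, all other rejections have probability $O(e^{-K})$. By (5.10), the $\chi$-weighted proportion of batches with $r=1$ is at least $\nu(\chi)/3-o(1)$. This proves the claim. ∎

### 5.3. Proof of Theorem 5.1

**Lemma 5.8.** *Let $v<0$ and let the target be $p$. Suppose $n_0$ is a multiple of $b$, $s_{n_0}\le v\Delta_{n_0}/2$ and $Y_{n_0}\in[1/2,2]$. With conditional probability tending uniformly to one as $n_0\to\infty$,*
$$s_k\le v\Delta_k/4,\quad k^{-2}\le Y_k\le k^2\quad(k\ge n_0),\qquad \limsup_ks_k/\Delta_k\le v.$$

*Proof.* The bounds on $Y_k$ are in Lemma 5.3. Divide time into consecutive blocks starting at $n_0<n_1<\cdots$. Let $M_j$ be the martingale obtained by centring and summing the block increments of $s$. Its increments are $O(n_j^{\vartheta-\kappa})$, and
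$$\sum_j\big(n_j^{\vartheta-\kappa}/\Delta_{n_j}\big)^2\le Cn_0^{\vartheta-1}.$$
The martingale strong law gives $M_j/\Delta_{n_j}\to0$ almost surely. The Hájek–Rényi maximal inequality gives $\sup_j|M_j|/\Delta_{n_j}\le|v|/6$ with probability tending to one; see [8] for these martingale tools.

While $s_{n_j}\le v\Delta_{n_j}/3$ and the bounds on $Y$ hold, the block is in Setting A. By Proposition 5.7, its conditional mean increment is at most
$$(v+o(1))(\Delta_{n_{j+1}}-\Delta_{n_j}).$$
For large $n_0$, induction shows that $s_{n_j}\le v\Delta_{n_j}/3$ for every $j$. The conclusions follow, because $s$ changes by $o(\Delta_{n_j})$ within a block. ∎

*Proof of Theorem 5.1(a).* Take a large multiple $n_0$ of $b$. With positive probability, the first $n_0-1$ proposals are rejected and the next is accepted at some $y\in[1,3/2]$. Since $\psi(0)<v$, the resulting state satisfies the hypotheses of Lemma 5.8.

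From then on, couple the algorithms for $p_1$ and $p$. They agree until a proposal is at least one. On the event in Lemma 5.8, no such proposal occurs if $|\xi_k|\le k$ for all $k\ge n_0$. These events hold together with positive probability, and then $\log X_k\le s_k+2\log k$. ∎

*Proof of Theorem 5.1(b).* We show that the time-averaged laws of $(s_k,\log X_k)$ are tight, and then freeze the parameter.

*Step 1: small scales.* Fix any $S_n\uparrow\infty$ and put $V_n(s)=B(-s-S_n)$, so that $V_n'=-\chi$. By Lemma 5.3(a), the block starting at $n$ is in Setting B with probability $1-o(1)$. Taylor's formula and Proposition 5.7 give
$$\mathbb EV_n(s_{n+T})-\mathbb EV_n(s_n)\le-\frac{\delta T}b\big(v\,\mathbb E\nu(\chi)-o(1)\big).$$
The functions $V_n$ are nonnegative and decrease with $n$. Summing over blocks gives
$$\sum_{k\le N}\delta_k\,\mathbb P(s_k\le-S_k-1)=o(\Delta_N).$$
Since $\delta_k\ge\delta_N$ and $\Delta_N=O(N\delta_N)$, these probabilities tend to zero in Cesàro mean. This holds however slowly $S_k$ grows. So the time-averaged laws of $s_k$ are tight from below.

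*Step 2: large scales.* Since $\bar a_s\le\varphi_0e^{-s}$, the mean of $\psi(r)$ is at most $-c$ when $s$ exceeds some $s^*$. The same summation, applied to $B(s-s^*)$, gives tightness from above.

*Step 3: small states.* Fix $S$. Take the function $f$ of Lemma 5.5, with the plus sign and $\ell=L+\frac12\log L$. For all $s$ and $y$,
$$\mathcal G_sf\le\varphi_0\int f-\bar a_sf\le C/K-\bar a_sf.$$
If $|s|\le S$ and $u=\log(1/y)$ is large, proposals into $[1/2,1)$ show that $\bar a_s(y)\ge c_S\,yu^2$. So (5.4) gives
$$c_S\,\nu(|s|\le S,\ K\le u\le\ell)\le C/K+o(1).$$
Together with Lemma 5.3(a), this completes the proof of tightness.

*Step 4: averaging.* Fix $S$, $r>0$ and a bounded measurable $f$. We claim that the $M$-step averages of $f$ along the frozen chains tend to $p_1(f)$ in $L^1$, uniformly over $|s|\le S$ and starting points $x\ge r$.

For a stationary start and fixed $s$, this is the ergodic theorem. Continuity of the kernels in $s$, compactness, and subadditivity in $M$ make it uniform over $|s|\le S$. From $x\ge r$, the first acceptance time has a uniformly geometric tail. The law at that time has uniformly bounded density with respect to $p_1$. This proves the claim.

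As $k\to\infty$, the $M$ steps following time $k$ can be coupled with the frozen chain with failure probability $o(1)$. Average over $k<n$, as in [16], and use tightness. We obtain $\mathbb E|n^{-1}\sum_{k<n}f(X_k)-p_1(f)|\to0$. ∎

## 6. Proof of Proposition 3.2

Condition on the scan and count time in updates of $\tau$. For almost every scan, the $k$th such update occurs at an iteration asymptotic to a constant times $k$. The step sizes used for $\tau$ therefore still satisfy (2.1).

Fix a large multiple $n_0$ of $b$. With positive probability, all proposals in all coordinates are rejected before the $n_0$th update of $\tau$, and that update is accepted with $\tau e^{-s}\in[1,3/2]$. Condition on this event. Then $(\theta,z)$ still has its initial value, and $(\tau,s)$ satisfies the hypotheses of Lemma 5.8.

From this state run the one-dimensional algorithm $(X_k,s_k)$ with target $p$. Give it the same normal increments $\xi_k$ and uniform acceptance variables as the updates of $\tau$. With probability tending to one as $n_0\to\infty$, all of the following hold for every $k\ge n_0$:

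- the bounds of Lemma 5.8;
- $|\xi_k|\le k$;
- the sum of $-\log U$ over the uniform variables used, in all coordinates, between the $n_0$th and $k$th updates of $\tau$ is at most $Ck$.

Suppose that these hold and that the two processes agree before update $k$. A Metropolis step multiplies the target density by at least the uniform variable used in that step. So the unnormalized posterior density at the current state is at least $e^{-Ck}$. Also $|\log\tau|\le Ck$, which gives $p(\tau)\le e^{Ck}$. Consequently
$$e^{-(\theta^2+|z|^2)/2}\prod_{i=1}^N\frac{e^{-\lambda_i}\lambda_i^{W_i}}{W_i!}\ge e^{-Ck},\qquad\lambda_i=e^{\theta+\tau z_i}.$$
Every factor is at most one. Hence $|z|\le C\sqrt k$ and $\lambda_i\le Ck$.

The derivative of the log-likelihood in $\tau$ is $\sum_iz_i(W_i-\lambda_i)$. The proposed change in $\tau$ has size at most $ke^{-ck^{1-\kappa}}$. Along that change the derivative is $O(k^{3/2})$, so the two acceptance probabilities differ by at most
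$$\epsilon_k=Ck^{5/2}e^{-ck^{1-\kappa}}.$$

A first disagreement at update $k$ thus requires the common uniform variable to fall within $\epsilon_k$ of the one-dimensional acceptance probability. This has probability at most $2\epsilon_k$, and $\sum_{k\ge n_0}\epsilon_k\to0$.

For large $n_0$, with positive probability the processes agree forever and $X_k\to0$. Hence $\tau_n\to0$ with positive probability. Since the posterior gives no mass to $\tau=0$, the algorithm is not ergodic. ∎
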